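# Arithmetic Does Not Replace Successor in Warded Bound Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Datalog$_\mathbb{Z}$ captures coNP when programs may negate input atoms and use a successor relation. We study how far these two assumptions can be dropped on databases without numbers. Negation can be dropped at the least possible cost: with successor, negation-free programs capture monotone coNP. Dropping successor costs more than pebble games can detect. We give a polynomial-time query that is closed under homomorphisms and definable in existential positive infinitary logic with three variables, but that no program with one min or max argument per predicate defines without successor. This holds even with arbitrary relations on the integers and warded existential rules, together with input negation, a linear order, and monotone count and sum over constants. Quantitatively, without existentials and for fixed arity and rule width, such arithmetic saves at most a polylogarithmic factor in the number of predicates needed to recognize perfect binary trees.

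## 1 Introduction

Rule languages for data analysis and Knowledge Graphs need both recursion and arithmetic, and their unrestricted combination is undecidable. Limit Datalog$_\mathbb{Z}$ [Kaminski et al., 2017] regains decidability for linear arithmetic by storing only an upper or lower bound for each tuple of objects. Berent, Nissl and Sallinger [2022] combine such bounds with warded existential rules in Warded Bound Datalog$_\mathbb{Z}$. They also ask how much expressive power the arithmetic adds, and answer that limit Datalog$_\mathbb{Z}$ captures coNP. Kaminski et al. [2022] prove this for ordered datasets.

The capture theorem uses negated input atoms and a successor relation. Removing either must cost something. Negation-free programs define only monotone queries. Without successor, limit programs are subject to the existential pebble game [Kolaitis and Vardi, 1995], so they cannot test whether the domain has even size. In particular, a program cannot simply guess the order.

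The interesting question is whether these familiar obstacles are the only ones. There is reason to hope so: an integer can encode an entire ordered structure, and a limit program can count through all encodings. We show that this hope is justified for negation and fails for successor, however strong the arithmetic is.

**Main Contributions.** All results concern Boolean queries on databases without numbers.

- We show that negation-free limit Datalog$_\mathbb{Z}$ with successor *captures monotone coNP*.
- We prove an *unconditional lower bound* without successor. Warded Bound Datalog$_\mathbb{Z}$ cannot express that a database contains a cycle or a homomorphic image of a perfect binary tree, even with non-computable arithmetic.
- We make the bound *nearly tight* for existential-free programs of fixed arity and width. Recognizing the tree of height $n$ without false positives takes $n/\mathrm{polylog}(n)$ predicates, and $O(n)$ suffice without any numbers.
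- We show that *five small extensions* of the language each make the query definable.

**Organization.** Section 2 fixes the languages and Section 3 reviews earlier work. Section 4 treats programs with successor and Section 5 programs without it. Section 6 concludes. The appendix contains the proofs.

## 2 Preliminaries

A *database* is a finite relational structure whose elements, called constants, are objects rather than numbers. A *query* is an isomorphism-closed class of databases. It is *monotone* if it is preserved by adding facts over the same domain. A *successor database* also has relations $\mathit{First}$, $\mathit{Next}$ and $\mathit{Last}$ that enumerate its domain.

**Limit Datalog$_\mathbb{Z}$.** An intensional predicate has object arguments and at most one integer argument, which is a bound. The fact $R(\mathbf a,\max(m))$ implies $R(\mathbf a,\max(m'))$ for all $m'\le m$, and dually for $\min$. Rules may use linear terms and comparisons. For negation-free programs, fact entailment is in coNP in data complexity [Kaminski et al., 2017, Theorem 21].

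A change of sign turns $\min$ into $\max$. We therefore use only $\max$ and abbreviate $R(\mathbf a,\max(m))$ to $R(\mathbf a;m)$.

**General Bound Programs.** We prove the lower bound for a much larger language. An *ordinary rule* has the form
$$\lambda,\ R_1(\mathbf x_1;m_1),\dots,R_j(\mathbf x_j;m_j),\ \theta(m_1,\dots,m_j,m)\ \to\ \exists\mathbf z\,R(\mathbf y;m).$$
Here $\lambda$ is a conjunction of possibly negated atoms over the input relations, equality, and a linear order $<$ on the constants. The relation $\theta\subseteq\mathbb Z^{j+1}$ is arbitrary. The variables $\mathbf z$ are object variables, and every other object variable occurs in a positive input or intensional body atom. Rules contain no object constants.

An *aggregation rule* consists of predicates $S,R$ and an arbitrary set $\theta$ of finite integer sequences. It derives $R(\mathbf a;m)$ from $S(\mathbf a,\mathbf b_1;m_1),\dots,S(\mathbf a,\mathbf b_j;m_j)$ whenever $j\ge1$, the tuples $\mathbf b_i$ are pairwise distinct, and $(m_1,\dots,m_j,m)\in\theta$. The conditions $m=j$ and $m=\sum_i m_i$ give monotone count and sum.

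The *affected* positions form the least set that contains each head position holding an existential variable, or holding an object variable whose occurrences in positive input and intensional body atoms are all affected. An object variable of the body is *harmless* if one of these occurrences is not affected. It is *dangerous* if it is not harmless and occurs in the head. A rule is *warded* if it has no dangerous variables, or if they all lie in one body atom, the *ward*, that shares only harmless object variables with the rest of the body. By convention, a rule without dangerous variables has no ward.

**Definition 1.** A *general bound program* is a finite set of warded ordinary rules and aggregation rules, such that all variables of each $\lambda$ are harmless and no aggregated predicate $S$ has an affected position.

The *chase* applies all rules exhaustively, with fresh nulls for existential variables, and closes bounds downward. In the chase, harmless variables match only constants. The program *accepts* $(D,<)$ if the chase contains $\mathit{Goal}(;0)$. It *defines* $Q$ if, for every $D$ and every linear order $<$, it accepts $(D,<)$ exactly when $D\in Q$. Definability on successor databases is analogous.

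Object predicates are simulated by a dummy bound, and $\theta$ absorbs all numeric terms, comparisons and shared numeric variables. Thus Definition 1 covers semi-positive limit Datalog$_\mathbb{Z}$ and Warded Bound Datalog$_\mathbb{Z}$, with no requirement of linearity or type-consistency.

The *arity* of a program is the largest number of object arguments of an intensional predicate. Its *width* is the maximum of its arity and the number of object variables in an ordinary rule.

## 3 Related Work

The capture theorems for limit programs [Berent et al., 2022; Kaminski et al., 2022] rely on successor and negation. Our Theorem 1 combines the counting technique of Kaminski et al. [2017; 2018] with an idea from positive descriptions of monotone NP, namely to quantify over structures comparable with the input [Stewart, 1994].

For plain Datalog, Afrati, Cosmadakis and Yannakakis [1995] prove a pumping lemma that goes beyond pebble games. Dawar and Kreutzer [2008] give a homomorphism-closed query in least fixpoint logic that is not in Datalog. Rudolph and Thomazo [2016] compare the variants of Datalog with order and input negation on homomorphism-closed queries. These are the results closest to our lower bound, and accepting all cyclic inputs is a device taken from Dawar and Kreutzer.

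Pumping arguments use the fact that a derivation passes on only finitely much information at each step. With unbounded integers and arbitrary arithmetic, this is no longer true. Monotone circuit bounds do not help either, since our query is in Datalog with successor. We know of no earlier lower bound of this kind for programs with arithmetic.

Several of our tools have precedents. Feder and Vardi [2003] show that input negation and inequality do not help Datalog on homomorphism-closed queries. Bodirsky and Dalmau [2013] analyze Datalog over highly symmetric infinite structures. Berger et al. [2019] translate warded rules without arithmetic into Datalog, and Lemma 1 is an analogue with bounds. Lemma 4 is a special case of the skew two-families theorem [Alon, 1985].

## 4 Expressive Power with Successor

We first show that negation is needed only for queries that are not monotone.

**Theorem 1.** *For a query $Q$, the following are equivalent:*

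1. *$Q$ is monotone and in coNP.*
2. *A negation-free limit Datalog$_\mathbb{Z}$ program defines $Q$ on successor databases.*

The program counts through all candidate refutations of $Q$. It discards a candidate that is invalid or that omits a fact of the input. The second test is positive in the input.

**Corollary 1.** *On successor databases, negation-free limit Datalog$_\mathbb{Z}$ defines every homomorphism-closed query in coNP.*

The corresponding statement for plain Datalog and P is false [Rudolph and Thomazo, 2016].

## 5 Expressive Power without Successor

Consider the schema with unary relations $\mathit{Root}$ and $\mathit{Leaf}$ and a ternary relation $\mathit{Ch}$. We read $\mathit{Ch}(x,y,z)$ as "$y$ and $z$ are a possible pair of children of $x$". A *cycle* is a directed cycle of the resulting arcs $x\to y$ and $x\to z$. Let $A_n$ be the perfect binary tree of height $n$ over this schema.

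**Definition 2.** For $X\subseteq\mathbb N$, the query $Q_X$ holds in $D$ if $D$ has a cycle or there is a homomorphism $A_n\to D$ for some $n\in X$. A program is *sound* if it accepts only databases in $Q_{\mathbb N}$.

**Example 1.** If $h$ could be an exact integer, the following rules, together with cycle detection, would define $Q_{\mathbb N}$:
$$\begin{aligned}
\mathit{Leaf}(x)&\to T(x,0),\\
\mathit{Ch}(x,y,z),\,T(y,h),\,T(z,h)&\to T(x,h+1),\\
\mathit{Root}(x),\,T(x,h)&\to \mathit{Goal}.
\end{aligned}$$
One may try to replace $T$ by a max predicate and a min predicate and accept when the bounds meet. This is unsound. A root can carry one tree with leaf depths $1,2,2$ and another with leaf depths $2,3,3$. Both bounds then hold for $h=2$, although there is no perfect tree.

None of the familiar obstacles applies to this query.

**Proposition 1.** *$Q_{\mathbb N}$ is in P, is closed under homomorphisms, and is a countable disjunction of existential positive sentences with three variables.*

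**Negative Results.** Our main theorem says that every attempt fails as the one in Example 1 does.

**Theorem 2.** *A sound general bound program accepts $A_n$ for only finitely many $n$, however these trees are ordered.*

A program defining $Q_X$ is sound, and for finite $X$ the query $Q_X$ is in plain Datalog. Hence we obtain a classification.

**Corollary 2.** *A general bound program defines $Q_X$ if and only if $X$ is finite. In particular, without successor, neither Warded Bound Datalog$_\mathbb{Z}$ nor semi-positive limit Datalog$_\mathbb{Z}$ defines $Q_{\mathbb N}$.*

Theorem 2 follows from Lemma 1 and Theorem 3 below.

### 5.1 Removing Existentials

**Lemma 1.** *For every general bound program there is an existential-free one that accepts the same ordered databases.*

A join inspects only boundedly many nulls, so only those need names. Among the nulls that would receive the same name, the one created with the best bound can stand in for all others.

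### 5.2 A Countermodel for Large Trees

**Theorem 3.** *For each $\ell\ge1$ there is a constant $K_\ell$ with the following property. A sound existential-free general bound program with $r$ intensional predicates, arity at most $\ell$ and width at most $k$, where $k\ge1$, rejects every ordering of $A_n$ whenever*
$$n\ \ge\ K_\ell\,kr\,(\log_2 2kr)^{\ell^2}.$$

For fixed $k\ge3$ and $\ell$ this is tight up to the polylogarithmic factor. Indeed, one unary predicate for each height in Example 1 gives a sound program that accepts $A_0,\dots,A_n$.

The proof labels each element of a negative instance with a set of heights, modulo $q$, that it cannot have. The root excludes all residues, and a node may divide its set between its children. In $A_n$, the sets shrink to singletons after $\log_2 q$ levels. Such a labelling must be wrong along some branch, where it excludes the true height.

We give each tuple of $A_n$ the weakest bound that it gets under any labelling that is correct on its entries near the leaves. Because bounds are linearly ordered, few residues occur in the singletons of these minimizing labellings. So there is a band of heights at which they are correct automatically. Inside that band, the wrong branch can be moved away from all nodes that a given rule application inspects. The resulting bounds form a model without $\mathit{Goal}$.

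### 5.3 Sharpness

**Proposition 2.** *$Q_{\mathbb N}$ is definable in each of the following languages:*

1. *Datalog with successor.*
2. *Datalog$_\mathbb{Z}$ with one exact intensional numeric predicate.*
3. *Bound Datalog$_\mathbb{Z}$ with two bound arguments in one predicate.*
4. *Weakly guarded existential rules, where some body atom contains all variables that are not harmless [Calì et al., 2013].*
5. *Limit Datalog$_\mathbb{Z}$ with stratified negation [Kaminski et al., 2018].*

Only the first item uses an order. By the last item and Corollary 2, negation cannot always be removed from a stratified limit program that defines a homomorphism-closed query, even if we may add arbitrary arithmetic in exchange.

## 6 Conclusion and Future Work

The two assumptions of the coNP capture theorem behave differently. Without negation, exactly the monotone coNP queries remain. Without successor, a three-variable, homomorphism-closed, polynomial-time query is lost. No arithmetic on single bounds recovers it, nor do warded existentials or monotone aggregates over constants.

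Our proof uses branching to move the error of a labelling out of sight. It does not settle path queries, such as the existence of a walk of square length between two marked nodes. An exact description of the queries definable without successor also remains open.

## References

- F. Afrati, S. Cosmadakis, M. Yannakakis. On Datalog vs. polynomial time. *JCSS* 51, 1995.
- N. Alon. An extremal problem for sets with applications to graph theory. *JCTA* 40, 1985.
- L. Berent, M. Nissl, E. Sallinger. Complexity of arithmetic in Warded Datalog±. arXiv:2202.05086, 2022.
- G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. *PODS*, 2019.
- M. Bodirsky, V. Dalmau. Datalog and constraint satisfaction with infinite templates. *JCSS* 79, 2013.
- A. Calì, G. Gottlob, M. Kifer. Taming the infinite chase. *JAIR* 48, 2013.
- A. Dawar, S. Kreutzer. On Datalog vs. LFP. *ICALP*, 2008.
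- R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, 1974.
- T. Feder, M. Vardi. Homomorphism closed vs. existential positive. *LICS*, 2003.
- W. Hodges. *Model Theory*. Cambridge University Press, 1993.
- M. Kaminski, B. Cuenca Grau, E. Kostylev, B. Motik, I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. *IJCAI*, 2017. Theorem numbers follow arXiv:1705.06927.
- M. Kaminski, B. Cuenca Grau, E. Kostylev, B. Motik, I. Horrocks. Stratified negation in limit Datalog programs. *IJCAI*, 2018.
- M. Kaminski, E. Kostylev, B. Cuenca Grau, B. Motik, I. Horrocks. The complexity and expressive power of limit Datalog. *JACM* 69, 2022.
- P. Kolaitis, M. Vardi. On the expressive power of Datalog: tools and a case study. *JCSS* 51, 1995.
- S. Rudolph, M. Thomazo. Expressivity of Datalog variants – completing the picture. *IJCAI*, 2016.
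- I. Stewart. Logical description of monotone NP problems. *J. Logic Comput.* 4, 1994.

## A Proofs for Section 4

**Proof of Theorem 1.** A negation-free program defines a monotone query, which is in coNP by the bound quoted in Section 2.

Conversely, let $Q$ be monotone and in coNP. By Fagin's theorem [1974], there are a larger schema and a first-order sentence $\psi$ such that $D\in Q$ if and only if every expansion of $D$ to that schema satisfies $\psi$.

List the ground atoms of the larger schema over the domain of $D$ lexicographically as $\alpha_0,\dots,\alpha_{N-1}$. For $c\ge0$, let $D_c$ contain $\alpha_i$ exactly when bit $i$ of $c$ is $1$. Say that $c$ *passes* if $D_c\models\psi$ or some fact of $D$ is missing from $D_c$. By monotonicity, $D\in Q$ if and only if every $c<2^N$ passes.

**The program.** A position $i$ consists of a relation symbol, which we put into the predicate name, and a tuple of constants. The relations $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ on positions are Datalog-definable. For $b\in\{0,1\}$ take the rules
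$$\begin{aligned}
&\to \mathit{Cnt}(;0)\\
\mathit{first}(i),\mathit{Cnt}(;m)&\to \mathit{Down}(i;m)\\
\mathit{next}(i,i'),\mathit{Down}(i;m),\mathit{Cnt}(;u),\,2u\le m&\to \mathit{Down}(i';u)\\
\mathit{Down}(i;m),\mathit{Cnt}(;u),\,2u+b\le m&\to \mathit{Up}_b(i,i;2u+b)\\
\mathit{next}(j,j'),\mathit{Up}_b(i,j';m)&\to \mathit{Up}_b(i,j;2m+1)\\
\mathit{first}(j),\mathit{Up}_b(i,j;m),\mathit{Cnt}(;m)&\to \mathit{Bit}_b(i;m)\\
\mathit{last}(i),\mathit{Down}(i;m),\,2\le m&\to \mathit{Goal}(;0)\\
\mathit{Pass}(;m)&\to \mathit{Cnt}(;m+1).
\end{aligned}$$

Given relations $\mathit{Bit}_0$ and $\mathit{Bit}_1$ describing $c$, a negation-free Datalog program can derive $\mathit{Pass}$ exactly when $c$ passes. It evaluates the negation normal form of $\psi$, using successor for inequalities and universal quantifiers. It also looks for a fact $\alpha_i$ of $D$ with $\mathit{Bit}_0(i)$. Add this program, giving all its intensional and $\mathit{Bit}$ atoms the same bound variable $m$ and adding $\mathit{Cnt}(;m)$ to each body.

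**Correctness.** Fix the bound of $\mathit{Cnt}$ at $c\ge0$ and omit the last displayed rule. Then $\mathit{Down}(i)$ has bound $d_i=\lfloor c/2^i\rfloor$.

If bit $i$ of $c$ is $b$, then $\mathit{Up}_b(i,i)$ has bound $d_i$, and $\mathit{Up}_b(i,0)$ has bound $2^i(d_i+1)-1\ge c$. Otherwise these bounds are $d_i-1$ and $2^id_i-1<c$. So $\mathit{Bit}_b(i;c)$ holds exactly when bit $i$ of $c$ is $b$.

No fact of the added program has a bound above $c$. Hence $\mathit{Pass}(;c)$ holds exactly when $c$ passes, and the last rule raises the counter, by one, exactly in that case. The counter therefore reaches $2^N$ if and only if $D\in Q$. The rule for $\mathit{Goal}$ tests this condition. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 1

Let $a$ be the arity and $p$ the largest number of intensional body atoms of an ordinary rule. Fix $2a$ symbols called *placeholders*. The intensional body atoms other than the ward are *side atoms*.

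**Abstract facts.** The empty sequence is a *context* and has no *names*. Let $C$ be a context of length less than $ap$. Let $\gamma$ be the head of an existential rule without its bound, with each non-existential variable replaced by a constant, a placeholder or a name of $C$. Then $C\gamma$ is a context. Its names are those of $C$ and the pairs $(C\gamma,z)$ for the existential variables $z$ of $\gamma$.

An *abstract fact* is a context $C$ together with a fact over constants, placeholders and names of $C$. Its bound is closed downward.

An *abstract step* matches the intensional body atoms of an ordinary rule with abstract facts, in any contexts, under one substitution. Harmless variables must go to constants, $\lambda$ and $\theta$ must hold, and side atoms must contain no placeholder. Let $C$ be the context of the ward, or the empty context if there is no ward. The step derives the head in one of two ways:

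- in context $C$, replacing existential variables by distinct placeholders that do not occur in the matched ward; or
- in context $C\gamma$, where $\gamma$ is the instantiated head, replacing each existential variable $z$ by $(C\gamma,z)$. This requires $C\gamma$ to be a context, and we say that the step *opens* it.

Rules for $\mathit{Goal}$ and for aggregated predicates have no dangerous or existential variables. Their facts therefore lie in the empty context, where we keep the aggregation rules unchanged.

After the constants are blanked out, abstract facts have finitely many shapes. Use one predicate for each shape, with the constants as arguments. The abstract steps then form a fixed existential-free general bound program. We show that it derives $\mathit{Goal}(;0)$ exactly when the chase does.

**From the chase to abstract steps.** The *parent* of a chase step is the step that supplied its ward. By wardedness, each null in the derived fact was created by the step itself or by an ancestor.

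Given a set $N$ of at most $ap$ existential steps, translate the chase steps from parents to children. Steps in $N$ use the second option above and all other steps use the first. A null created in $N$ then has the same name wherever it occurs.

We show by induction on chase steps, for all $N$ at once, that each translated fact is abstractly derivable. For the ward, use the induction hypothesis with $N$. For the side atoms, use it with the set of steps that created their nulls. That set has at most $ap$ members, and the translated side atoms have no placeholders. The two substitutions agree on shared variables, since these are mapped to constants. So the abstract step applies. Aggregation steps involve only constants and are copied.

**From abstract steps to the chase.** We claim that every finite abstract derivation has a map $g$ from names to chase elements under which each derived fact holds in the chase, for some values of its placeholders. These values may depend on the fact. We use induction on the length of the derivation.

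Apply the hypothesis to all steps but the last. It shows that the side atoms of each step, including the last, have a joint match in the chase. They share only constants with the ward. Hence every ordinary step has the following property:

> If its ward holds under any interpretation of names and placeholders, then its head holds under that interpretation for some values of the existential variables.

The heads of aggregation steps hold by the hypothesis as well.

Now build a new map $g$ by increasing context length. Facts in the empty context hold by this property, in order of derivation. For a context $C\gamma$, choose among the steps that open it one with the largest head bound. Its ward, if any, lies in $C$ and already holds under $g$. Map the new names to witnesses for its head.

All steps opening $C\gamma$ derive the same atom with bounds no larger, so their facts hold too. Every other step into $C\gamma$ has an earlier ward in $C\gamma$, and the property applies again. This proves the claim and the lemma. ∎

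### B.2 Proof of Theorem 3

Fix a program as in the theorem. Let $q=2^L$, where $L\ge1$ is chosen below, and let $n\ge L+q$.

**Certified structures.** A *certified structure* is an ordered database with a second linear order $\prec$ and a set $F(x)\subseteq\mathbb Z_q$ for each element, such that:

- (C1) $\mathit{Root}(x)$ implies $F(x)=\mathbb Z_q$.
- (C2) $\mathit{Leaf}(x)$ implies $0\notin F(x)$.
- (C3) $\mathit{Ch}(x,y,z)$ implies $x\prec y$, $x\prec z$ and $F(x)-1\subseteq F(y)\cup F(z)$.

The program does not see $\prec$ or $F$.

No certified structure is in $Q_{\mathbb N}$. It is acyclic by (C3). Given a homomorphism from a perfect tree, (C1) and (C3) would let us descend from the root while keeping the current height in $F$. This contradicts (C2) at a leaf.

Regard $F$ as $2^q$ unary relations, and admit the empty structure. Certified structures are closed under induced substructures. If two of them agree on their intersection, their union becomes certified once each of the two orders is extended to a linear order.

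By Fraïssé's theorem [Hodges, 1993, Section 7.1], there is therefore a countable structure $\mathfrak B$ with two properties. Its finite substructures are, up to isomorphism, exactly the certified structures. Every isomorphism between finite substructures extends to an automorphism.

Run the program on $\mathfrak B$. Each derivation is valid in a finite substructure, so by soundness $\mathit{Goal}(;0)$ is not derived. Derivability is invariant under automorphisms. Hence
$$V(R,\tau)=\{m: R(\mathbf b;m)\text{ is derived in }\mathfrak B\}$$
depends only on $R$ and the quantifier-free type $\tau$ of $\mathbf b$, including $\prec$ and $F$. For unrealized types put $V(R,\tau)=\mathbb Z$. All these sets are downward closed, so they form a chain under inclusion.

**Colourings.** Take any order $<$ on $A_n$, and an order $\prec$ in which parents precede children. Write $h(a)$ for the height of a node. The $q$ nodes of depth $L$ are *sources*, and nodes of depth at least $L$ are *low*.

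For a map $c$ from low nodes to $\mathbb Z_q$, the *offset* of $a$ is $c(a)-h(a)\bmod q$. A node is *bad* if it is low and its offset is $0$. The map is a *colouring* if it is bijective on the sources and each low inner node has a child with the same offset. Colourings exist, since every low node may copy the offset of its source. Define
$$F_c(a)=\begin{cases}\{c(a)\}&\text{if $a$ is low},\\ \{c(s)+h(a)-h(s): s\text{ a source below }a\}&\text{otherwise.}\end{cases}$$
Then (C1) and (C3) hold, and (C2) fails exactly at the bad leaves.

Let $P$ be a set of low nodes that contains the sources. A *route* from an inner node $a\in P$ is a downward path that stops at the first further node of $P$, or at a leaf if it meets none. In the latter case the route is *free*. It is *matching* if it ends at a node of $P$ with the offset of $a$. Call $a$ *enclosed* if it has no free route.

**Lemma 2.** *A map $P\to\mathbb Z_q$ that is bijective on the sources extends to a colouring if and only if every enclosed node has a matching route. Moreover, if a free or matching route is chosen for each inner node of $P$, there is an extension in which every bad node*

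- *is equal to or an ancestor of a bad node of $P$, or*
- *lies on the chosen free route of a bad node of $P$.*

*Proof.* For necessity, follow children of equal offset.

For sufficiency, give the nodes of each chosen route the offset of its start. There is no conflict, since a node outside $P$ can lie only on routes from its nearest ancestor in $P$. Give the remaining leaves offset $1$. Proceeding upward, let each remaining low inner node copy the offset of its left child. This is a colouring.

A child of a remaining node is either remaining or in $P$. So a remaining node is bad only if it has a bad descendant in $P$. A bad node on a matching route is equal to or above its bad endpoint. ∎

For a tuple $\mathbf a$ of nodes, let $\Phi(\mathbf a)$ be the set of tuples $F_c(\mathbf a)$, as $c$ ranges over all colourings.

**Lemma 3.** *As $\mathbf a$ ranges over tuples of length at most $\ell$, there are $O_\ell((L+1)^{\ell^2})$ different sets $\Phi(\mathbf a)$. The bound is independent of $n$.*

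*Proof.* Let $\hat a_i$ be the source at or above $a_i$ if $a_i$ is low, and let $\hat a_i=a_i$ otherwise. Let $P$ consist of the sources and the low entries of $\mathbf a$. The restriction of $c$ to $P$ determines $F_c(\mathbf a)$.

All routes from an enclosed node end at entries of $\mathbf a$. They form a full binary tree with at most $\ell$ leaves, so they have length less than $\ell$. The enclosed node is itself some $a_i$ or $\hat a_i$.

By Lemma 2, extendability amounts to bijectivity on the sources and a Boolean combination of equations $c(u)=c(v)+j$, where $0\le j<\ell$ and $u,v$ are among the $a_i$ and $\hat a_i$. Include the equations for coinciding low nodes. Up to propositional equivalence there are $O_\ell(1)$ such formulas.

The depths of the lowest common ancestors of all pairs $\hat a_i,\hat a_j$, including $i=j$, determine $\hat{\mathbf a}$ up to an automorphism of the unordered rooted tree. Such automorphisms preserve colourings. There are at most $(L+1)^{\ell^2}$ choices for these depths, and together with the formula they determine $\Phi(\mathbf a)$. ∎

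**Few minimizers.** Let $\Phi$ be a finite linearly ordered set of tuples of a common length at most $\ell$. A *champion* of $\Phi$ is a tuple that is the first in $\Phi$ to satisfy some system $x_i\ne g_i$ $(i\in I)$, where $I$ is any set of coordinates.

**Lemma 4.** *$\Phi$ has at most $2^\ell$ champions.*

*Proof.* Encode the possible entries by distinct real numbers. For each champion, choose a system that witnesses it and form the polynomial $\prod_{i\in I}(x_i-g_i)$. This polynomial is nonzero at the champion and zero at all earlier tuples. The polynomials are therefore linearly independent. They are multilinear, so they lie in a space of dimension at most $2^\ell$. ∎

The *kind* of an atom $R(\mathbf a)$ consists of $R$, the quantifier-free type of $\mathbf a$ in $(A_n,<,\prec)$, and $\Phi(\mathbf a)$. For $\mathbf F\in\Phi(\mathbf a)$, write $V(R,\mathbf a,\mathbf F)$ for the value of $V$ at this type labelled by $\mathbf F$. For each kind, fix one linear order on $\Phi(\mathbf a)$ along which $V(R,\mathbf a,\cdot)$ is nondecreasing.

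Let $Z\subseteq\mathbb Z_q$ consist of the residues $z$ such that $\{z\}$ is an entry of a champion of some kind. By Lemmas 3 and 4,
$$|Z|\le C_\ell\, r\,(L+1)^{\ell^2}$$
for a constant $C_\ell$. Choose $L$ least with $k\,(C_\ell r(L+1)^{\ell^2}+1)<2^L$. Then $L+q=O_\ell(kr(\log_2 2kr)^{\ell^2})$, which determines $K_\ell$.

The interval $[1,q-1]$ contains $|Z|+1$ disjoint blocks of $k$ consecutive integers. Hence there is $H\ge0$ with
$$H+k<q\qquad\text{and}\qquad\{H+1,\dots,H+k\}\cap Z=\emptyset .$$
The sources have height $n-L\ge q>H+k$. Call a colouring *safe on* a set $Y$ of nodes if no node of $Y$ of height at most $H$ is bad.

**Lemma 5.** *Let $c$ be a colouring in which no entry of $\mathbf a$ of height at most $H+k$ is bad. Let $Y$ contain the entries of $\mathbf a$, with $|Y|\le k$. Then some colouring $c'$ is safe on $Y$ and satisfies $F_{c'}(\mathbf a)=F_c(\mathbf a)$.*

*Proof.* Let $P$ consist of the sources and the low entries of $\mathbf a$, and keep $c$ on $P$. All bad nodes of $P$ have height above $H+k$. Choose matching routes for the enclosed nodes and free routes for the other inner nodes of $P$.

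Consider the free route of a bad node. It passes through the heights $H+k,\dots,H+1$. At each of these, take the subtree rooted at the child that the route does not visit. Also take the subtree rooted at the route's node of height $H$.

These $k+1$ subtrees are disjoint, so one contains no node of $Y$, and hence no node of $P$. Redirect the route into that subtree. It remains free, and it now avoids every node of $Y$ of height at most $H$.

Do this for all bad nodes with free routes, and apply Lemma 2. The resulting colouring is safe on $Y$. ∎

**The model.** Let $\Phi^*(\mathbf a)$ be the set of tuples $F_c(\mathbf a)$ with $c$ safe on the entries of $\mathbf a$. It is nonempty, by Lemma 5 applied to the empty tuple and this set of entries. It is the subset of $\Phi(\mathbf a)$ defined by
$$F_i\ne\{h(a_i)\}\quad\text{for all $i$ with }h(a_i)\le H.$$
Let $\mathbf F_{R,\mathbf a}$ be its first element in the order fixed for the kind of $R(\mathbf a)$. This element is a champion.

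Consider any colouring that realizes $\mathbf F_{R,\mathbf a}$. Entries of $\mathbf a$ of height at most $H$ are not bad, by definition. Entries of height $H+1,\dots,H+k$ are not bad either, because their colours lie in $Z$ and their heights do not. Lemma 5 thus gives:

> $(*)$ For every set $Y$ of at most $k$ nodes that contains the entries of $\mathbf a$, some colouring $c$ is safe on $Y$ and has $F_c(\mathbf a)=\mathbf F_{R,\mathbf a}$.

Let $M$ contain $R(\mathbf a;m)$ exactly when $m\in V(R,\mathbf a,\mathbf F_{R,\mathbf a})$. This set is downward closed. By the choice of the order,
$$R(\mathbf a;m)\in M\ \Longrightarrow\ m\in V(R,\mathbf a,\mathbf F)\quad\text{for all }\mathbf F\in\Phi^*(\mathbf a).\tag{$**$}$$

**Ordinary rules.** Consider a rule instance whose body holds in $A_n$ and $M$, with head $R(\mathbf a;m)$. Let $Y$ be its set of nodes and take $c$ from $(*)$. No leaf in $Y$ is bad, so the substructure on $Y$, labelled by $F_c$, is certified. Embed it in $\mathfrak B$.

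The embedding preserves $\lambda$. By $(**)$, the images of all intensional body facts are derived in $\mathfrak B$ with the same integers. So the image of the head is derived there too. This says that $m\in V(R,\mathbf a,\mathbf F_{R,\mathbf a})$, and thus $R(\mathbf a;m)\in M$.

**Aggregation rules.** Suppose that facts $S(\mathbf a,\mathbf b_i;m_i)\in M$ yield $R(\mathbf a;m)$. Apply $(*)$ separately to the entries of each tuple $\mathbf a\mathbf b_i$. This gives certified structures that agree on the entries of $\mathbf a$. Take copies that are otherwise disjoint, amalgamate them, and embed the result in $\mathfrak B$.

The images of the $\mathbf b_i$ remain pairwise distinct. Indeed, two equal images would lie within the image of $\mathbf a$, and so come from equal tuples. By $(**)$ all premises are derived in $\mathfrak B$, and hence so is the conclusion. As before, $R(\mathbf a;m)\in M$.

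Thus $M$ is closed under all rules and contains the chase on $(A_n,<)$. It omits $\mathit{Goal}(;0)$, because that fact is not derived in $\mathfrak B$. The program rejects $(A_n,<)$. ∎

### B.3 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Homomorphisms preserve closed walks and compose, so $Q_{\mathbb N}$ is closed under them. In an acyclic database, all heights are smaller than the domain size. After a cycle test, Example 1 can therefore be evaluated in polynomial time.

For the last claim, put
$$T_0(x)=\mathit{Leaf}(x),\qquad T_{h+1}(x)=\exists y\exists z\,(\mathit{Ch}(x,y,z)\wedge T_h(y)\wedge T_h(z)),$$
$$W_1(x,y)=\exists z\,(\mathit{Ch}(x,y,z)\vee \mathit{Ch}(x,z,y)),\qquad W_{j+1}(x,y)=\exists z\,(W_1(x,z)\wedge W_j(z,y)).$$
Reusing variables, three suffice. The query is the disjunction of all sentences $\exists x\,(\mathit{Root}(x)\wedge T_h(x))$ and $\exists x\,W_j(x,x)$. ∎

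**Proof of Proposition 2.** Each language detects cycles. It remains to implement Example 1 on acyclic databases.

1. Represent $h$ by the $h$-th constant, counting from $0$, using $\mathit{First}$ and $\mathit{Next}$.
2. Use the rules as written.
3. Replace $T(x,h)$ by $T(x,\max(h),\min(h))$. Such a fact with value $g$ implies one with value $h$ only if $h\le g\le h$.
4. Generate an infinite chain of nulls by the rules $\mathit{Leaf}(x)\to\exists h\,\mathit{Zero}(h)$, $\mathit{Zero}(h)\to\exists h'\,\mathit{Succ}(h,h')$ and $\mathit{Succ}(h,h')\to\exists h''\,\mathit{Succ}(h',h'')$. Use these nulls as heights. In the recursive rule for $T$, the atom $\mathit{Succ}(h,h')$ contains both variables that are not harmless. The other rules are clearly weakly guarded.
5. Compute with a max predicate the length $\rho(u)$ of a longest path from each $u$. In the next stratum, negation gives the exact value of $\rho(u)$. Define $\mathit{Zero}(u)$ by $\rho(u)=0$ and $\mathit{Succ}(u,u')$ by $\rho(u')=\rho(u)+1$, and use constants as heights. By induction, $T(x,u)$ holds exactly when a perfect tree of height $\rho(u)$ maps below $x$. Every height that such a tree can have is a value of $\rho$. ∎
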